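# Implicit Gradient Regularization Drives Deep ReLU Networks to the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

The finite steps of gradient descent implicitly penalize the slope of the loss, and this penalty is commonly expected to favour flat minima. We prove that in ReLU networks it can do the opposite, with an effect that does not vanish with the learning rate $h$. We consider networks of any depth near a nondegenerate local minimum that lies on kinks of the loss, the deepest of them in hidden layer $K$. For every sufficiently small $h$, full-batch gradient descent keeps the network function close to that of the minimum, while the largest Hessian eigenvalue after $n$ steps grows like $(1+h^2n)^{K/(K+1)}$. It reaches $(2-o(1))/h$, the edge of stability, after order $h^{-3-1/K}$ steps. Meanwhile the mean squared slope decays like $(h^2n)^{-1/(K+1)}$. Gradient flow from the same initial points has bounded sharpness. We show that such minima occur on open sets of datasets, for every depth and every $K$.

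## 1 Introduction

Barrett and Dherin (2021) showed that gradient descent on a smooth loss $E$ follows, to first order in $h$, the gradient flow of

$$\widetilde E=E+\frac h4\|\nabla E\|^2 .$$

They called the extra term *implicit gradient regularization* (IGR), and predicted that its effect accumulates over training into a preference for flat minima.

Their theorem requires a smooth loss, whereas their deep learning experiments use ReLU networks. The difference matters most at the end of training. At a smooth minimum the gradient vanishes and IGR switches off. A ReLU loss also has minima on kinks, where a pre-activation vanishes on a training input. There the slope can be nonzero on every side. Gradient descent keeps crossing the kink, and the regularizer stays on.

We determine where it takes the network. Each ReLU neuron can be rescaled without changing the network function, and along these rescalings the IGR formula has an exact discrete counterpart. Gradient descent lowers the slope by enlarging the parameters that feed the deepest kinks and shrinking those that leave them. This raises the curvature in the outgoing weights. We prove that the process continues until the curvature reaches the stability threshold $2/h$, and we find its rate (Theorem 3.2). The exponent depends only on the layer of the deepest kink.

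The proof has to follow the iterates far beyond the time horizon of backward error analysis. During this time the parameters leave every fixed compact set, and their effective learning rates range from order $h^2$ to order one. Our assumptions concern only the minimum, and we assume nothing about the trajectory.

## 2 The modified loss along rescalings

Consider a fully connected ReLU network with biases, with hidden layers $1,\dots,L-1$ and output layer $L$. The loss $E(\theta)$ is any smooth function of the outputs on finitely many inputs $x_i$, such as the square loss or the cross entropy.

We regard each parameter $\theta_e$ as an edge $e$ of a directed graph. Layer $0$ consists of the input coordinates and a constant node, and biases are edges leaving the constant node. An edge is *short* if it joins consecutive layers, so the short edges are the weights and the first-layer biases. We write $l(j)$ for the layer of neuron $j$, and $a_{ij}(\theta)$ for the pre-activation of hidden neuron $j$ on $x_i$.

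For a set $S$ of pairs $(i,j)$, let $E^S$ and $a^S_{ij}$ be the smooth functions obtained by replacing the ReLU with the identity on $S$ and with zero off $S$. Put $S(\theta)=\{(i,j):a_{ij}(\theta)>0\}$. The backpropagation gradient and the *sharpness* are

$$G(\theta)=\nabla E^{S(\theta)}(\theta),\qquad \lambda(\theta)=\lambda_{\max}\big(\nabla^2E^{S(\theta)}(\theta)\big).$$

Gradient descent is $\theta_{n+1}=\theta_n-hG(\theta_n)$.

Let $t$ be a vector indexed by the hidden neurons, extended by zero to layers $0$ and $L$. Define vectors $b_e$ by $b_e\cdot t=t_{\rm head(e)}-t_{\rm tail(e)}$. The *rescaling*

$$(t\star\theta)_e=e^{\,b_e\cdot t}\theta_e$$

preserves the network function, the set $S(\theta)$ and every $E^S$. Differentiating in $t$ gives $\sum_e\theta_eG_eb_e=0$. Therefore the *imbalance* $D(\theta)=\sum_e\theta_e^2b_e$ satisfies the known identity

$$D(\theta_{n+1})-D(\theta_n)=h^2\sum_eG_e(\theta_n)^2\,b_e .\tag{1}$$

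This is IGR in the rescaling directions. Indeed, $G_e(t\star\theta)=e^{-b_e\cdot t}G_e(\theta)$. So wherever $E$ is smooth, the gradient flow of $\widetilde E$ changes $D$ at the rate

$$-\frac h2\,\nabla_t\|G(t\star\theta)\|^2\Big|_{t=0}=h\sum_eG_e^2b_e .$$

Equation 1 is this rate multiplied by the time step $h$. It has no remainder, and it stays valid across kinks.

A heuristic calculation shows what to expect. Suppose a kink lies in layer $K$, and each weight on the paths leading to it has squared size $q$. The squared slope is then of order $1/q$. The squared bias of the kinked neuron is of order $q^K$, and so is the curvature in its outgoing weights. With $\tau=h^2n$, Equation 1 suggests $d(q^K)/d\tau\approx1/q$, that is, $q\approx\tau^{1/(K+1)}$.

**Prediction 2.1.** *At a kink, IGR lowers the squared slope like $\tau^{-1/(K+1)}$.*

**Prediction 2.2.** *At a kink, IGR raises the sharpness like $\tau^{K/(K+1)}$, up to $2/h$.*

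We now prove both predictions.

## 3 Analysis of gradient descent at a kinked minimum

Fix a point $\theta^*$ with no zero coordinate. Its set of *kinks* is $\mathcal K=\{(i,j):a_{ij}(\theta^*)=0\}$, which we assume is nonempty. We call $j$ *kinked* if $(i,j)\in\mathcal K$ for some $i$, and we let $K$ be the largest layer of a kinked neuron. Put $S_0=S(\theta^*)$ and

$$\psi_{ij}(\theta)=\frac{a^{S_0}_{ij}(\theta)}{|\text{bias of }j|},\qquad (i,j)\in\mathcal K .$$

The vector $\psi$ is invariant under rescalings.

Let $U$ consist of the kinked neurons and the neurons that feed a kink. Here $j'$ feeds the kink $(i,j)$ if $l(j')<l(j)$ and $a_{ij'}(\theta^*)>0$. Let $\mathcal C$ be the set of edges with head in $U$ and tail in $U$ or in layer $0$. Then $\psi$ depends only on the parameters in $\mathcal C$.

For parameters with the same signs as $\theta^*$ we use the coordinates

$$\theta_e=\theta_e^*e^{\xi_e},\qquad \xi_e=b_e\cdot t+z_e,\qquad z\in Z,$$

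where $Z$ is the orthogonal complement of the rescaling directions $\{(b_e\cdot t)_e\}$. Every hidden neuron has a bias, so $t$ and $z$ are unique. Functions that are invariant under rescalings depend on $z$ alone.

**Definition 3.1.** The point $\theta^*$ is a *nondegenerate kinked minimum of depth $K$* if the following conditions hold.

- **(N1)** At $\theta^*$, the gradients of the $\psi_{ij}$ with respect to the short edges are linearly independent.
- **(N2)** For some vector $\omega$, the function $F_0=E^{S_0}+\omega\cdot\psi$ has $\nabla F_0(\theta^*)=0$, and $E\ge F_0+c\|\psi\|$ near $\theta^*$ for some $c>0$. The Hessian $\nabla_\xi^2F_0(\theta^*)$ is positive definite on $Z\cap\ker\nabla_\xi\psi(\theta^*)$.
- **(N3)** For every $S$ with $S_0\subseteq S\subseteq S_0\cup\mathcal K$ and every $j\in U$, the gradient $\nabla E^S(\theta^*)$ is nonzero on some short edge entering $j$. If $l(j)<K$, it is also nonzero on some edge leaving $j$.

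Conditions (N1) and (N2) are the usual constraint qualification, strict complementarity and second-order condition, taken modulo rescalings (compare Lewis, 2002). Condition (N3) says that the one-sided gradients connect every neuron of $U$ to the input and to layer $K$. Any number of kinks is allowed, and they may lie in several layers.

Below, $c$ and $C$ denote positive constants that depend only on the network, the loss, the data and $\theta^*$. We write $x\asymp y$ for $cy\le x\le Cy$. A subscript, as in $C_\varepsilon$, marks a further dependence.

**Theorem 3.2.** *Let $\theta^*$ be a nondegenerate kinked minimum of depth $K$. There is a neighbourhood $\mathcal N$ of $\theta^*$ with the following property. For every $\varepsilon\in(0,1)$ there is $h_\varepsilon>0$ such that, for all $0<h<h_\varepsilon$ and all $\theta_0\in\mathcal N$, the time*

$$N=\min\{n:\lambda(\theta_n)>(2-\varepsilon)/h\}$$

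*is finite, and the following statements hold.*

1. *The sharpness satisfies*
$$\lambda(\theta_n)\asymp(1+h^2n)^{K/(K+1)}\quad(0\le n\le N),\qquad\text{and}\qquad N\asymp h^{-3-1/K}.$$

2. *For $h^{-2}\le n\le N$, the mean squared slope satisfies*
$$\frac1n\sum_{k<n}\|G(\theta_k)\|^2\asymp(h^2n)^{-1/(K+1)} .$$

3. *For $h^{-2}\le n\le N$, a rescaling of $\theta_n$ lies within $Ch^{1/(3K)}$ of $\theta^*$.*

The proof uses three lemmas, which are proved in the appendix. Put

$$q(\tau)=(1+\tau)^{1/(K+1)},\quad q_n=q(h^2n),\quad s_j=e^{2t_j},\quad \Psi(t)=\tfrac12\|t\star\theta^*\|^2 .$$

Then $\nabla\Psi(t)=D(t\star\theta^*)$. The Hessian of $\Psi$ is positive definite. We also have $\max_eb_e\cdot t\ge c\|t\|$: use the bias of $j$ if $t_j>0$, and a path from $j$ to the output if $t_j<0$. Thus $\Psi\ge ce^{c\|t\|}$, and $\nabla\Psi$ is a diffeomorphism onto the whole space.

The first lemma solves Equation 1 up to constants. It allows arbitrary bounded coefficients, so we never need to know the order in which the kinks are crossed.

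**Lemma 3.3.** *Let $t(\tau)$, $0\le\tau\le T$, be continuous and piecewise $C^1$, with $t(0)=0$ and*

$$\frac d{d\tau}\nabla\Psi(t)=\sum_{e\in\mathcal C}v_e(\tau)\,e^{-2b_e\cdot t}\,b_e,\qquad 0\le v_e\le C_1,\tag{2}$$

*where the $v_e$ are piecewise continuous. Suppose that, at each time, every $j\in U$ is entered by a short edge of $\mathcal C$ with $v_e\ge1/C_1$, and is left by such an edge if $l(j)<K$. Then, with constants that depend on $C_1$ but not on $T$,*

$$s_j\asymp q^{l(j)}\ \ (j\in U),\qquad c\le s_j\le Cq^K\ \ (\text{all }j),\qquad s_j\le C\ \ (l(j)>K),\qquad\|\dot t\|\le C .$$

The second lemma recovers the rescaling from the imbalance, uniformly as the parameters grow.

**Lemma 3.4.** *For every $R$ there is $\delta>0$ with the following property. Suppose $\hat t_j\ge-R$ for all $j$, and $\theta$ has coordinates $(t,z)$ with $\|z\|\le\delta$ and $\|D(\theta)-\nabla\Psi(\hat t)\|\le\delta$. Then $\|t-\hat t\|\le1$.*

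The third lemma controls the directions that change the network function. In the coordinates $\xi$, the effective learning rate of edge $e$ is $\eta_e=h/\theta_e^2$. Given $\rho>0$, we say that $\theta_k$ is *trapped* if it has the signs of $\theta^*$ and

$$\|z_k\|\le\rho,\qquad\text{and also}\quad \|z_k\|\le h^{1/(3K)}\ \text{ if }k\ge h^{-2}.$$

We say that it is *on schedule* if it is trapped and

$$\begin{aligned}
&\eta_e\le Ch/q_k\ \text{ on }\mathcal C, &&\eta_e\asymp h/q_k\ \text{ on the short edges of }\mathcal C,\\
&chq_k^{-K}\le\eta_e\le Chq_k^K\ \text{ on all edges},\quad &&\eta_e\asymp hq_k^K\ \text{ on edges leaving kinked neurons of layer }K .
\end{aligned}\tag{3}$$

**Lemma 3.5.** *Fix the constants in (3). For every sufficiently small $\rho$ there is a neighbourhood of $\theta^*$ such that the following holds for $\theta_0$ in this neighbourhood, $\varepsilon\in(0,1)$ and $h<h_\varepsilon$.*

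*(a) If $\theta_k$ is on schedule, then $\lambda(\theta_k)\asymp q_k^K$.*

*(b) If $\theta_0,\dots,\theta_n$ are on schedule and have sharpness at most $(2-\varepsilon)/h$, then $\theta_{n+1}$ is trapped, and*

$$\sum_{k\le n}\sum_{e\notin\mathcal C}G_e(\theta_k)^2\le C_\varepsilon\Big(\frac1h+h\sum_{k\le n}q_k^{-2}\Big).\tag{4}$$

**Proof of Theorem 3.2.** Keep only the edges of $\mathcal C$ in Equation 1, and define

$$\hat D(h^2n)=D(\theta^*)+h^2\sum_{k<n}\sum_{e\in\mathcal C}G_e(\theta_k)^2b_e .$$

Interpolate linearly in $\tau$, and put $\hat t(\tau)=(\nabla\Psi)^{-1}(\hat D(\tau))$. Allowing $N=\infty$ for the moment, we prove by induction on $n\le N$ that

$$\theta_n\text{ is trapped}\qquad\text{and}\qquad\|t_n-\hat t(h^2n)\|\le1.\tag{5}$$

This holds for $n=0$ if $\mathcal N$ is small. Suppose it holds up to $n$.

On $[h^2k,h^2(k+1)]$ with $k\le n$, the curve $\hat t$ solves Equation 2 with

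$$v_e(\tau)=\big(\partial_{\xi_e}E^{S(\theta_k)}(z_k)\big)^2\,(\theta_e^*)^{-2}\,e^{-2z_{k,e}}\,e^{2b_e\cdot(\hat t(\tau)-t_k)} .$$

As long as $\|\hat t(\tau)-t_k\|\le2$, condition (N3) and continuity give the hypotheses of Lemma 3.3, with one constant $C_1$ for all small $\rho$. The lemma then shows that $\hat t$ moves by at most $Ch^2<1$ during a step. So the distance $2$ is never reached, and the lemma applies on all of $[0,h^2(n+1)]$.

Since $\eta_e\asymp h\,s_{\rm tail(e)}/s_{\rm head(e)}$, its conclusions give (3) for $\theta_0,\dots,\theta_n$. They also give $\hat t_j\ge-R$. Neither $R$ nor the constants in (3) depend on $\rho$ or $n$, so we may fix $\rho$ small enough for Lemmas 3.4 and 3.5. By Lemma 3.5(a),

$$\lambda(\theta_k)\asymp q_k^K\qquad(k\le n).\tag{6}$$

Now suppose $n<N$. Then $hq_n^K\le C$, and Lemma 3.5(b) shows that $\theta_{n+1}$ is trapped. Moreover,

$$h^2\sum_{k\le n}q_k^{-2}\le h^2\sum_{k\le n}q_k^{-3/2}\le Cq_n^{K-1/2},\qquad hq_n^{K-1/2}\le Ch^{1/(2K)} .$$

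Equations 1 and 4 therefore give

$$\|D(\theta_{n+1})-\hat D(h^2(n+1))\|\le\|D(\theta_0)-D(\theta^*)\|+C_\varepsilon h^{1/(2K)} .$$

For small $\mathcal N$ and $h$, Lemma 3.4 yields (5) at $n+1$. This completes the induction.

Since $q_n\to\infty$, (6) forces $N<\infty$. Applied at $N-1$ and $N$, it gives $q_N^K\asymp1/h$. This proves statement 1. Statement 3 follows because the iterates are trapped.

For statement 2, (3) and (N3) give $\sum_{e\in\mathcal C}G_e(\theta_k)^2\asymp1/q_k$, and $\sum_{k<n}1/q_k\asymp n/q_n$. For $n\ge h^{-2}$ we have $n/q_n\ge ch^{-2}$. By Equation 4, the other edges then contribute at most $C_\varepsilon h\,n/q_n$, which is negligible for small $h$. ∎

**Remark 3.6.** The effect is caused entirely by discretization. Subgradient flow conserves $D$ (Du et al., 2018) and does not increase $E$ (Davis et al., 2020). By Appendix A.1, $E-E(\theta^*)\ge c\|z\|^2$ for small $z$. So a flow started close to $\theta^*$ keeps $z$ small, and by Lemma 3.4 it stays bounded. Its sharpness is bounded for all time, whereas

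$$\liminf_{h\to0}\ \inf_{\theta_0\in\mathcal N}\ \sup_n\ h\lambda(\theta_n)\ge2 .$$

**Remark 3.7.** In this setting the theorem separates the first two predictions of Barrett and Dherin (2021). The implicit regularizer does decrease relative to the loss. The resulting solution, however, is sharper in the sense of the Hessian. Its sharpness is comparable to the mean squared slope raised to the power $-K$.

## 4 Sharpening in a single neuron

Take $f(x)=a\max(wx+b,0)+c$ with the loss $\frac12\sum_i(f(x_i)-y_i)^2$. Let the inputs be $(-2,-1,0,1)$ and the labels $(2,-1,4,2)$.

At $(w,b,a,c)=(1,1,1,1)$ the residuals are $(-1,2,-2,1)$, and there is one kink, at $x=-1$. The gradient is $(1,-1,0,0)$ when this unit is off and $(-1,1,0,0)$ when it is on. Thus the loss rises linearly on both sides of the kink. On the kink surface $w=b$, the model is a nondegenerate linear regression in $(aw,c)$. Conditions (N1)–(N3) hold with $K=1$.

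The mechanism is visible on the rescalings $w=b=\sqrt s$, $a=1/\sqrt s$. There the squared slope is $2/s$, the imbalance is $2s-1/s$, and $\partial_a^2E=5s$. Each step adds about $2h^2/s$ to the imbalance. By Theorem 3.2, the sharpness grows like $\sqrt{1+h^2n}$ and reaches the edge of stability after order $h^{-4}$ steps.

## 5 Sharpening in deep networks

Next we show that every exponent in Theorem 3.2 occurs, and that it survives perturbation of the data.

**Proposition 5.1.** *Let $L\ge2$ and $1\le K\le L-1$. Consider the square loss for a network with scalar output, whose input dimension and hidden widths all equal $d\ge2$. For some sample size, there is a nonempty open set of datasets whose loss has a nondegenerate kinked minimum of depth $K$.*

**Proof.** *The network.* Choose an affine function $\ell_j$ on $\mathbb R^d$ for each hidden neuron, so that each $\{\ell_j=0\}$ supports its own facet of $\Omega=\{\ell_j>0\text{ for all }j\}$. Distinct tangent hyperplanes of a ball will do. Choose one more affine function for the output.

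After a small perturbation we may assume two things. First, the constant $1$ and the functions of any one hidden layer form a basis of the affine functions. Second, every function of a higher layer has only nonzero coefficients in this basis. We require the same for the basis formed by $1$ and the input coordinates.

Let $\theta^*$ consist of these coefficients for consecutive layers. On $\overline\Omega$, the pre-activation of neuron $j$ is then $\ell_j$.

*Identifiability.* Suppose $v\cdot\nabla_\theta f(x)=0$ at $\theta^*$ for every $x$ at which no pre-activation vanishes. We claim that $v$ is tangent to the rescalings.

Suppose that, after subtracting such tangent vectors, $v$ vanishes on all edges entering layers below $l$. Let $j$ be a hidden neuron in layer $l$. Across the relative interior of its facet, $v\cdot\nabla_\theta f(x)$ jumps by a nonzero multiple of $v\cdot\nabla_\theta a_j(x)$, where $a_j(x)$ is the pre-activation of $j$. On $\overline\Omega$ this last function is affine in $x$. It vanishes on the facet, so it is a multiple of $\ell_j$.

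Hence $v$ is proportional to $\theta^*$ on the edges entering $j$, and we can remove this part by rescaling $j$. After all hidden layers are treated, $v$ is supported on the output layer. It is then zero, because $v\cdot\nabla_\theta f=0$ on $\Omega$. This proves the claim.

Consequently there are finitely many inputs $x_1,\dots,x_p$, with no vanishing pre-activation, whose gradients $\nabla_\theta f(x_i)$ span the orthogonal complement of the tangent space to the rescalings.

*The kink.* Add an input $x_0$ in the relative interior of the facet of a neuron $j_0$ in layer $K$. Let $a$ be the pre-activation of $j_0$ on $x_0$. Let $\gamma\ne0$ be the derivative of $f(x_0)$ with respect to the output of $j_0$, at $\theta^*$. Let $\bar f_0$ be the network output on $x_0$ when this one ReLU is replaced by multiplication by $\frac12$.

Put $r_0=\delta\operatorname{sign}\gamma$ with $\delta>0$. Since $\bar f_0$ is invariant under rescalings, we can solve

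$$r_0\nabla\bar f_0+\sum_{i\ge1}r_i\nabla f(x_i)=0$$

with $r_i=O(\delta)$. Take the labels $y_i=f(x_i)-r_i$ for $0\le i\le p$, and let $\omega=\frac12r_0\gamma\,|\text{bias of }j_0|$.

Then $\nabla F_0(\theta^*)=0$ and $E-F_0=\frac12r_0\gamma|a|+o(|a|)$. The Hessian of $F_0$ is the Gauss–Newton matrix plus $O(\delta)$, so it is positive definite on $Z$ for small $\delta$. This proves (N2).

The two one-sided gradients are $\pm\frac12r_0\gamma\nabla a$. By our choice of coefficients, $\nabla a$ is nonzero on every edge between neurons of $U$ and on their biases. This proves (N1) and (N3).

Finally, by (N1) and (N2), the equations $\psi=0$ and $\nabla_zF_0=0$ have an invertible Jacobian in $(z,\omega)$. Their solution therefore persists when the data are perturbed. The remaining conditions are strict inequalities, so they persist as well. ∎

## 6 Related work

**Backward error analysis.** The modified loss of Barrett and Dherin (2021) has been extended to mini-batches (Smith et al., 2021), to large learning rates (Rosca et al., 2023) and to momentum at all orders (Cattaneo and Shigida, 2025). These analyses assume a smooth loss. For a shallow linear model, Beneventano and Woodworth (2025) prove that gradient descent reaches flatter minima than gradient flow. Theorem 3.2 shows that one kink can reverse this comparison.

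**Symmetry and instability.** Conservation of the imbalance under gradient flow is due to Du et al. (2018). Kunin et al. (2021) explain its failure at finite learning rates through modified equations. Laurent and von Brecht (2018) show the importance of nondifferentiable minima in ReLU losses.

The closest earlier work is by Josz and Lai (2024) and Josz (2025). They prove that the constant-step subgradient method leaves a neighbourhood of certain nonsmooth local minima, by finding a function that increases along the iterates. The idea of using a conserved quantity of the flow for this purpose is theirs. We follow the trajectory after it leaves such a neighbourhood, over a distance that diverges as $h\to0$, and determine its rate and its destination.

**Drift along minima.** Persistent oscillations of normalized gradient descent can lower the sharpness along a manifold of minima (Arora et al., 2022; Josz, 2026). Xu et al. (2026) find sharpening driven by label noise in a solvable model of stochastic gradient descent. Our dynamics are deterministic and use the unmodified gradient.

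**Edge of stability.** Cohen et al. (2021) documented progressive sharpening up to $2/h$. Recent explanations use telescoping identities for the loss (Litman, 2026) or a minimal ReLU classifier (Nguyen et al., 2026). We know of no earlier proof, for ReLU networks of arbitrary depth, that every small learning rate leads to the threshold from initial points where gradient flow has bounded sharpness.

**Tools.** The proof of Lemma 3.3 starts from the Bregman divergence argument for mirror descent (Beck and Teboulle, 2003). Lemma 3.5 uses a Lagrangian with least-squares multipliers, as in Fletcher (1970). Reading the parameters from activation boundaries, as in Proposition 5.1, follows Phuong and Lampert (2020) and Grigsby et al. (2023).

## 7 Discussion

At a nondegenerate kinked minimum, IGR changes the parameters by an amount that grows as the learning rate shrinks. It lowers the slope and raises the curvature, with exponents fixed by the depth of the kink, until gradient descent reaches the edge of stability. The network function barely changes in the process. Dinh et al. (2017) observed that rescaling can make a ReLU minimum arbitrarily sharp without changing its predictions. Here gradient descent carries out such a rescaling by itself.

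The theorem has limits. It is local, and it concerns minima that are isolated up to rescaling. It therefore excludes the interpolating minima of overparameterized networks, where the one-sided slopes vanish. Its time scale is long, and we do not claim that it explains the rapid sharpening seen early in training. It also stops at the threshold. The dynamics beyond that point, and the exponents when (N3) fails, remain open.

## A Appendix

### A.1 The loss near a kinked minimum

Derivatives of $E^S$, $\psi$ and the functions defined here are taken in $\xi$. Put

$$F=F_0-E(\theta^*)+C_0\|\psi\|^2 .$$

By (N2), if $C_0$ is large then $F$ is strongly convex on $Z$ near $0$, with $F(0)=0$ and $\nabla F(0)=0$.

For small $z$ we have $S_0\subseteq S(\theta)\subseteq S_0\cup\mathcal K$. For any $S$ in this range, $E^S=E^{S_0}$ on $\{\psi=0\}$. This follows by induction over the layers, since opening a gate whose input is zero changes nothing. By (N1), $\psi$ is a submersion. Hadamard's lemma therefore gives smooth functions $\chi^S(z)$ with

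$$E^S=E(\theta^*)+F+\chi^S\cdot\psi .\tag{A.1}$$

Write $\chi=\chi^{S(\theta)}$, $J=\nabla\psi$ and $g_e=\theta_eG_e(\theta)$. For small $z$, (N2) and (A.1) give

$$\chi\cdot\psi\ge c\|\psi\|,\qquad g=\nabla F+J^\top\chi+O(\|\psi\|).\tag{A.2}$$

The columns of $J$ vanish off $\mathcal C$, so $g_e=O(\|z\|)$ for $e\notin\mathcal C$. In particular, the edges provided by (N3) belong to $\mathcal C$. All these functions depend only on $z$, so their bounds are uniform in $t$.

### A.2 Proof of Lemma 3.3

Let $\varphi$ be the right side of Equation 2. Its coordinates vanish off $U$. For $j\in U$,

$$\varphi_j=\sum_{e\in\mathcal C\text{ entering }j}v_e\frac{s_{\rm tail(e)}}{s_j}-\sum_{e\in\mathcal C\text{ leaving }j}v_e\frac{s_j}{s_{\rm head(e)}}.\tag{A.3}$$

**Step 1: a speed bound.** Let $V=\{j:\dot t_j>0\}$. Then

$$\mathbf 1_V\cdot\varphi=2\sum_e(\theta_e^*)^2e^{2b_e\cdot t}(b_e\cdot\dot t)(b_e\cdot\mathbf 1_V).$$

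Every term is nonnegative, and the bias edge of $j\in V$ contributes $(\theta_e^*)^2\dot s_j$. The same argument applies to $\{j:\dot t_j<0\}$. Hence

$$|\dot s_j|\le C\|\varphi\|\quad\text{for all }j.\tag{A.4}$$

**Step 2: a norm bound.** Fix $\tau$ and put $\bar q=q(\tau)$. Let $\bar t_j=\frac12l(j)\log\bar q$ for $l(j)\le K$, and $\bar t_j=0$ otherwise. Then $\Psi(\bar t)\le C\bar q^K$, and $e^{-2b_e\cdot\bar t}\le1/\bar q$ on $\mathcal C$. With $x_e=b_e\cdot(t-\bar t)$, define

$$B(t)=\Psi(\bar t)-\Psi(t)-\nabla\Psi(t)\cdot(\bar t-t)=\frac12\sum_e(\theta^*_e)^2e^{2b_e\cdot\bar t}\big(1-e^{2x_e}+2x_ee^{2x_e}\big).$$

Along the curve,

$$\dot B=(t-\bar t)\cdot\varphi=\sum_{e\in\mathcal C}v_e\,e^{-2b_e\cdot\bar t}\,x_ee^{-2x_e}\le C/\bar q .$$

Since $B(0)\le C\bar q^K$ and $\tau/\bar q\le\bar q^K$, we obtain $B(t(\tau))\le C\bar q^K$. The bracket in the formula for $B$ is nonnegative, and it exceeds $e^{2x_e}$ when $x_e\ge1$. Thus $\Psi(t)\le C\Psi(\bar t)+B(t)$. At every time, therefore,

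$$\Psi(t)\le Cq^K,\qquad s_j\le Cq^K,\qquad\|t\|\le C(1+\log q).\tag{A.5}$$

**Step 3: the claimed scales occur at some late time.** Let $\mathbf l=(l(j))_j$. On $\mathcal C$ we have $b_e\cdot\mathbf l\ge1$, so

$$\int_0^\tau\sum_{e\in\mathcal C}v_ee^{-2b_e\cdot t}\le\mathbf l\cdot\big(\nabla\Psi(t(\tau))-\nabla\Psi(0)\big)\le Cq(\tau)^K .$$

If $1\le T_0\le T/2$, there is consequently a time $\tau_0\in[T_0,2T_0]$ at which the integrand is at most $C/q(\tau_0)$.

At this time, every $j\in U$ lies on a path of $K$ short edges from layer $0$ to layer $K$, all with $v_e\ge1/C_1$. Along each edge of the path, $s$ is multiplied by at least $cq$. It starts at $1$ and ends below $Cq^K$. Hence

$$C_2^{-1}\le s_j/q^{l(j)}\le C_2\qquad(j\in U,\ \tau=\tau_0),\tag{A.6}$$

where $C_2$ does not depend on $T_0$.

**Step 4: the other neurons.** Put $\kappa_l=l(K+1-l)$, so that $\kappa_{l-1}+\kappa_{l+1}=2\kappa_l-2$. We will choose a large constant $A$, and then $T_0$ large depending on $A$. Suppose that at some time $\tau\ge T_0$,

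$$A^{-\kappa_l-1}\le s_j/q^l\le A^{\kappa_l+1}\qquad(j\in U,\ l=l(j)).\tag{A.7}$$

For large $T_0$ this gives $t_j\ge0$ on $U$. We claim that $t_j\ge0$ for all $j$. The set $V=\{j:t_j<0\}$ is disjoint from $U$, so

$$0=\mathbf 1_V\cdot\big(\nabla\Psi(t)-\nabla\Psi(0)\big)=\sum_e(\theta_e^*)^2(e^{2b_e\cdot t}-1)(b_e\cdot\mathbf 1_V).$$

Every edge entering or leaving $V$ contributes a negative term, and the other edges contribute zero. So $V$ is empty.

Let $m_l$ be the largest $s_j$ in layer $l$, with $m_L=1$. For a hidden neuron $j$ in layer $l$,

$$\partial_j\Psi=P_js_j-\frac{Q_j}{s_j},\qquad P_j=\sum_{e\text{ entering }j}\frac{(\theta^*_e)^2}{s_{\rm tail(e)}},\qquad Q_j=\sum_{e\text{ leaving }j}(\theta^*_e)^2s_{\rm head(e)} .$$

Here $Q_j\le Cm_{l+1}$. Also $P_j\asymp1$, because $j$ has a bias and all scales are at least $1$.

If $j\notin U$, then $\partial_j\Psi$ is constant in time, so $s_j\le C(1+\sqrt{m_{l+1}})$. Downward induction on $l$ now gives

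$$m_l\le C\quad(l>K),\qquad m_l\le C_Aq^l\quad(l\le K).\tag{A.8}$$

For $j\in U$, define $y_j=s_j$ if $l(j)=1$, and $y_j=\partial_j\Psi$ if $l(j)\ge2$. In the second case $Q_j/s_j^2\le C_A/q$. So for large $T_0$,

$$C_3^{-1}\le y_j/s_j\le C_3,\tag{A.9}$$

where $C_3$ does not depend on $A$.

**Step 5: the scales persist.** Take $A>C_2C_3$. At time $\tau_0$, both (A.7) and

$$A^{-\kappa_l}\le y_j/q^l\le A^{\kappa_l}\qquad(j\in U,\ l=l(j))\tag{A.10}$$

hold strictly. While both hold, (A.9) keeps (A.7) strict. It remains to show that the velocity points strictly inward at each wall of (A.10). We use $\frac d{d\tau}q^l=\frac l{K+1}q^{l-K-1}$.

At the lower wall for $j$, the first sum in (A.3) is at least $cA^{\kappa_l-\kappa_{l-1}}/q$. The second is at most $CA^{\kappa_l-\kappa_{l-1}-2}/q$. For large $A$, therefore, $\varphi_j\ge cA^{\kappa_l-\kappa_{l-1}}/q$.

- If $l<K$, the wall moves at speed at most $q^{-2}$, which is negligible for large $T_0$.
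- If $l=K$, it moves at speed at most $A^{-K}/q$, while $\varphi_j\ge cA^{2-K}/q$.

At the upper wall, the first sum in (A.3) is at most $CA^{\kappa_{l-1}-\kappa_l}/q$.

- If $l<K$, the second sum is at least $cA^{\kappa_{l-1}-\kappa_l+2}/q$. So $\varphi_j\le-c_A/q$, while the wall moves upward.
- If $l=K$, then $\varphi_j\le CA^{K-2}/q$, while the wall moves upward at speed at least $A^K/(2q)$.

For $l\ge2$ we have $\dot y_j=\varphi_j$, so these comparisons prove the claim for large $A$ and $T_0$.

For $l=1$, the coefficient $P_j$ is constant, and (A.4) gives $|\dot Q_j|\le C_A/q$. Hence

$$\dot y_j=\frac{\varphi_j+\dot Q_j/s_j}{P_j+Q_j/s_j^2}=\frac{\varphi_j+O_A(q^{-2})}{P_j+Q_j/s_j^2}.$$

If $K\ge2$, the denominator lies between $c$ and $C_A$, and the comparisons for $l<K$ apply. If $K=1$, then $Q_j\le C$. The denominator then lies between constants independent of $A$, and the comparisons for $l=K$ apply.

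Thus (A.7) and (A.8) hold for all $\tau\ge\tau_0$, together with $s_j\ge1$. For $\tau\le2T_0$, the required bounds on $s$ follow from (A.5). These bounds give $\|\varphi\|\le C$, and then (A.4) gives $\|\dot t\|\le C$. ∎

### A.3 Proof of Lemma 3.4

For each fixed $z$, the map $t\mapsto D(t,z)$ is a diffeomorphism, by the argument given for $\nabla\Psi$. Put $\Delta=D(\theta)-\nabla\Psi(\hat t)$. For $0\le\alpha\le1$, define $t(\alpha)$ by

$$D(t(\alpha),\alpha z)=\nabla\Psi(\hat t)+\alpha\Delta .$$

This path joins $\hat t$ to $t$. Its derivative $t'$ satisfies

$$2\sum_e\theta_e(\alpha)^2\,(b_e\cdot t'+z_e)\,b_e=\Delta ,$$

where $\theta(\alpha)$ has coordinates $(t(\alpha),\alpha z)$. As long as $\|t(\alpha)-\hat t\|\le1$, every bias has $\theta_e(\alpha)^2\ge c_R$.

Sort the numbers $t_j'$ together with $0$. Suppose two consecutive values differ by $\Gamma>\|z\|$. Let $V$ be the set of neurons on the side of this gap that does not contain $0$. Take the inner product of the last equation with $\mathbf 1_V$. All edges entering or leaving $V$ contribute with the same sign. A bias edge entering $V$ contributes at least $2c_R(\Gamma-\|z\|)$ in absolute value.

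Hence every gap is at most $\|z\|+C_R\|\Delta\|$, and so $\|t'\|\le C_R\delta$. For small $\delta$ the path never reaches distance $1$ from $\hat t$. ∎

### A.4 Proof of Lemma 3.5

Regard $\eta$ as a diagonal matrix with largest entry $\eta_{\max}$, and put $\bar\eta_k=h/q_k$. We omit the index $k$ when it is clear. The symbol $o(1)$ denotes a quantity that tends to zero with $h$, uniformly in $k$, $n$ and $\theta_0$.

**Step 1: sharpness.** Let $S=S(\theta_k)$. By the chain rule, $h\nabla_\theta^2E^S$ is conjugate, by a diagonal matrix of signs, to

$$\eta^{1/2}\big(\nabla_\xi^2E^S-\operatorname{diag}g\big)\eta^{1/2}=\eta^{1/2}\big(\nabla^2F+H\big)\eta^{1/2},\qquad H=\nabla^2(\chi^S\cdot\psi)-\operatorname{diag}g .\tag{A.11}$$

The matrix $H$ is bounded. Its block on the edges outside $\mathcal C$ is $O(\|z\|)$, because $\psi$ does not depend on those edges. It follows from (3) that $\lambda\le Cq^K$.

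For the lower bound, take an edge $e$ leaving a kinked neuron of layer $K$, so that $e\notin\mathcal C$. Its coordinate vector is not a rescaling direction, since every nonzero rescaling direction changes a bias. Hence $\partial_{\xi_e}^2F\ge c$. For small $\rho$, the diagonal entry of (A.11) at $e$ is at least $c\eta_e\ge chq^K$. This proves (a).

From now on assume the hypotheses of (b), and let $k\le n$. By (a), $hq^K\le C$ and $\eta_{\max}\le C$. For $k<h^{-2}$ we have $\eta_{\max}\le Ch$, and for later $k$ we have $\|z\|\le h^{1/(3K)}$. In both cases $\eta_{\max}\|z\|=o(1)$. Since $\eta_e\le Ch$ on $\mathcal C$, it follows that $\|\eta^{1/2}H\eta^{1/2}\|=o(1)$.

Put $\varepsilon_k=1$ for $k<h^{-2}$, when $h\lambda\le Ch$, and $\varepsilon_k=\varepsilon$ afterwards. Then

$$\eta^{1/2}\,\nabla^2F\,\eta^{1/2}\preceq\big(2-\varepsilon_k+o(1)\big)I.\tag{A.12}$$

Also $\|\eta g\|\le C(h+\|z\|)\le\frac12$. So the step preserves signs, and

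$$\Delta\xi_e=\log(1-\eta_eg_e)=-\eta_eg_e+O\big((\eta_eg_e)^2\big).\tag{A.13}$$

On $\mathcal C$ this increment is $O(\bar\eta)$.

**Step 2: motion across the kinks.** Let $M=J\eta J^\top/\bar\eta$. By (N1) and (3), $cI\preceq M\preceq CI$. The matrix $J\eta J^\top$ depends only on the coordinates in $\mathcal C$, and $\bar\eta_{k+1}/\bar\eta_k=1+O(\bar\eta_k)$. Hence $M_{k+1}=M_k+O(\bar\eta)$. By (A.2) and (A.13),

$$\Delta\psi=-\bar\eta M\chi+O\big(\bar\eta(\rho+h)\big).$$

Put $u=(\psi^\top M^{-1}\psi)^{1/2}\asymp\|\psi\|$. Since $\chi\cdot\psi\ge c\|\psi\|$, for small $\rho$ and $h$ we obtain

$$u_{k+1}^2\le u_k^2-c\bar\eta_ku_k+C\bar\eta_k^2 .$$

Thus $u_{k+1}\le\max(u_k-c'\bar\eta_k,\;C'\bar\eta_k)$ for suitable constants. Because $\bar\eta_{k+1}/\bar\eta_k=1-o(1)$, induction gives

$$u_k\le\Big(u_0-\frac{c'}2\sum_{i<k}\bar\eta_i\Big)_++2C'\bar\eta_k .$$

Let $k_0=\lceil1/h\rceil$. We have $\bar\eta_i\ge h/2$ for $i\le k_0$, and $u_0\le C\|z_0\|$. If $z_0$ is small, it follows that

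$$\|\psi_k\|\le C\bar\eta_k+C\|z_0\|\,\mathbf 1_{k<k_0}\qquad(k\le n+1).\tag{A.14}$$

**Step 3: motion along the kinks.** Define

$$\mu=(J\eta J^\top)^{-1}J\eta\nabla F,\qquad p=\nabla F-J^\top\mu,\qquad W=F-\mu\cdot\psi .$$

The matrix $(J\eta J^\top)^{-1}J\eta$ and its derivatives in $\xi$ are bounded along the step. Hence

$$\|\mu\|+\|p\|\le C\|z\|,\qquad\|\Delta\mu\|\le C\|\Delta\xi\|,\qquad J\eta p=0 .$$

Put $\Pi=p^\top\eta p$ and $\nu=\bar\eta^2+\bar\eta\|\psi\|+\eta_{\max}\|\psi\|^2$. By (A.2), $g=p+J^\top(\chi+\mu)+O(\|\psi\|)$. Therefore

$$p\cdot\eta g=\Pi+O(\sqrt{\Pi\nu}),\qquad\|\eta g-\eta p\|\le C(\bar\eta+\eta_{\max}\|\psi\|)\le C\sqrt\nu,\qquad\|\eta p\|^2\le\eta_{\max}\Pi .\tag{A.15}$$

The discontinuous term $J^\top\chi$ drops out of the first estimate because $J\eta p=0$.

Expand the smooth function $F-\mu_k\cdot\psi$ along the step. By (A.13), its increment is

$$-p\cdot\eta g+\tfrac12(\eta g)^\top\nabla^2F\,(\eta g)+O\big((\|z\|+h)\|\eta g\|^2\big).$$

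By (A.12), (A.15) and $\eta_{\max}\|z\|=o(1)$, this is at most

$$-\Big(\frac{\varepsilon_k}2-o(1)\Big)\Pi+C\big(\sqrt{\Pi\nu}+\nu\big).$$

The rest of $W_{k+1}-W_k$ is $-\Delta\mu\cdot\psi_{k+1}$. Its absolute value is at most

$$C\big(\sqrt{\eta_{\max}\Pi}+\bar\eta+\eta_{\max}\|\psi\|\big)\big(\|\psi\|+\bar\eta\big)\le C\big(\sqrt{\Pi\nu}+\nu\big).$$

For $h<h_\varepsilon$, Young's inequality now gives

$$W_{k+1}\le W_k-\frac{\varepsilon_k}4\Pi_k+\frac C{\varepsilon_k}\nu_k .\tag{A.16}$$

**Step 4: trapping.** We have $Jz=\psi+O(\|z\|^2)$. By strong convexity of $F$,

$$p\cdot z\ge c\|z\|^2-C\|z\|\big(\|\psi\|+\|z\|^2\big).$$

For small $\rho$ this gives $\|z\|\le C(\|p\|+\|\psi\|)$. Consequently,

$$c\|z\|^2-C\|\psi\|^2\le W\le C\|z\|^2\le C\big(\|p\|^2+\|\psi\|^2\big).\tag{A.17}$$

These bounds also hold at step $n+1$, since $\|z_{n+1}\|\le C(\rho+h)$ by (A.13).

For $k<k_0$, (A.14) gives $\nu_k\le Ch(\|z_0\|+h)$, and $\varepsilon_k=1$. So $W_k\le C(\|z_0\|+h)$ up to time $k_0$.

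For $k\ge k_0$ we have $\nu_k\le C\bar\eta_k^2$, and (3) gives $\Pi\ge chq^{-K}\|p\|^2$. Combining (A.16) and (A.17),

$$W_{k+1}\le(1-\alpha_k)W_k+C_\varepsilon\bar\eta_k^2,\qquad\alpha_k=c\,\varepsilon_khq_k^{-K}.$$

The forcing is small compared with the contraction, because $hq_k^K\le C$ implies

$$\bar\eta_k^2/\alpha_k\le C_\varepsilon hq_k^{K-2}\le C_\varepsilon h^{1/K}.$$

So for a suitable $C_\varepsilon$, the quantity $(W_k-C_\varepsilon h^{1/K})_+$ contracts by the factor $1-\alpha_k$ at each step. Moreover $\alpha_k\ge ch$ for $k_0\le k<h^{-2}$. With (A.14) and (A.17), we conclude that

$$\|z_{n+1}\|^2\le C\|z_0\|+C_\varepsilon h^{1/K},$$

and, if $n+1\ge h^{-2}$,

$$\|z_{n+1}\|^2\le Ce^{-c/h}+C_\varepsilon h^{1/K}.$$

Choose the neighbourhood of $\theta^*$ so that $C\|z_0\|\le\rho^2/2$. This choice does not depend on $\varepsilon$. For $h<h_\varepsilon$, the two bounds show that $\theta_{n+1}$ is trapped.

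**Step 5: the edges outside $\mathcal C$.** For $e\notin\mathcal C$ we have $g_e=p_e+O(\|\psi\|)$ and $hG_e^2=\eta_eg_e^2$. Thus

$$h\sum_{e\notin\mathcal C}G_e^2\le C(\Pi+\nu).$$

Summing (A.16), and using that $W$ is bounded, gives

$$\sum_{k\le n}(\Pi_k+\nu_k)\le C_\varepsilon\Big(1+\sum_{k\le n}\nu_k\Big)\le C_\varepsilon\Big(1+h^2\sum_{k\le n}q_k^{-2}\Big).$$

Dividing by $h$ proves Equation 4. ∎
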